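\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheoremstyle{citing}{}{}{\itshape}{}{\bfseries}{.}{ }{\thmnote{#3}}
\theoremstyle{citing}
\newtheorem*{cit}{}
\numberwithin{equation}{section}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Psw}{P_{\rm SW}}
\newcommand{\Phb}{P_{\rm HB}}
\newcommand{\Psb}{P_{\rm SB}}

\title{A short proof of rapid mixing of Swendsen--Wang dynamics\\
on the square lattice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ullrich proved that the Swendsen--Wang dynamics for the ferromagnetic
$q$-state Potts model on the $L\times L$ square lattice with free boundary
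mixes rapidly at every non-critical temperature, and at the critical one if
$q=2$. We give a short proof. Apart from textbook properties of the
random-cluster model it quotes one theorem, the exponential decay of
connection probabilities below the critical point. It needs no earlier result
on the dynamics or on strong spatial mixing. With $n=L^2$, the resulting lower
bound on the spectral gap is of order $1/n$ at each non-critical temperature
and of order $1/n^4$ for the critical Ising model.
\end{abstract}

\section{Introduction and results}

Let $G=(V,E)$ be a finite graph and $q\in\N$. The \emph{$q$-state Potts model}
at inverse temperature $\beta\ge0$ gives a coloring $\sigma\in\{1,\dots,q\}^V$
the probability
\[
\pi(\sigma)\;\propto\;e^{\beta|E(\sigma)|},
\]
where $E(\sigma)$ is the set of monochromatic edges. The case $q=2$ is the
\emph{Ising model}. A step of the \emph{Swendsen--Wang $($SW$)$ dynamics}
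\cite{SW} keeps each edge of $E(\sigma)$ independently with probability
$p=1-e^{-\beta}$, and then gives each component of the resulting subgraph an
independent uniform color. We write $\Psw$ for its transition matrix. The
\emph{spectral gap} $\lambda(P)$ of a reversible chain is one minus the
$L_2$-norm of $P$ on functions of mean zero, and \emph{rapid mixing} means
that $1/\lambda(P)$ is polynomially bounded in $|V|$.

Our subject is the following theorem about the square lattice $\Z_L^2$, the
nearest-neighbor graph on $\{1,\dots,L\}^2$.

\begin{cit}[Theorem~\ref{th:main}]
Let $q\in\N$, $\beta\ge0$ and $\beta_c(q)=\log(1+\sqrt q)$. There are
constants $c_\beta=c_\beta(q)>0$ and $c'>0$ such that for all $L\ge2$ the SW
dynamics on $\Z_L^2$ satisfies, with $n=L^2$,
\begin{itemize}
\item $\lambda(\Psw)\ge c_\beta/n$ \quad if $\beta\ne\beta_c(q)$,
\item $\lambda(\Psw)\ge c'/n^4$ \quad if $q=2$ and $\beta=\beta_c(2)$.
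\end{itemize}
\end{cit}

This contains the main theorem of Ullrich \cite[Section~5.3]{U}, whose bounds
are $c_\beta/n$ for $\beta<\beta_c$, $c_\beta/(n^2\log n)$ for
$\beta>\beta_c$, and $c'n^{-C}$ for the critical Ising model. Ullrich compares
SW with a single-spin and a single-bond dynamics and applies planar duality.
He imports the gap of the single-spin dynamics from \cite{BD,A98,MOS} at high
temperature and from Lubetzky and Sly \cite{LS} at the critical point.

The bounds of Theorem~\ref{th:main} also follow from later work, and our
contribution is the proof. The shortest route that we know in the literature
starts from Ullrich's comparison of SW with single-edge updates of the
random-cluster model. Off the critical point these updates were analyzed by
Blanca and Sinclair \cite{BS}, and one can now use a general criterion of
Gheissari and Sinclair \cite{GS}. Both need spatial mixing up to the boundary
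of the square. At low temperature this rests on a theorem of Alexander
\cite{A04} about connections along a wired boundary; see
\cite[Lemma~4.1]{BS}. Ott \cite{O} has given another proof of strong mixing in
two dimensions, by a substantial coarse-graining argument. For $q=2$, Guo and
Jerrum \cite{GJ} proved rapid mixing on all graphs by lifting paths between
even subgraphs to a flow between random-cluster configurations. Feng, Guo and
Zhang \cite{FGZ} replaced the flow by a covariance inequality for monotone
functions, which yields the better exponent $C=2$.

We also go through single-edge updates. The proof has four steps, each of
about a page or less.
\begin{enumerate}
\item \emph{Comparison} (Lemma~\ref{lem:comparison}). We need only one
direction of one of Ullrich's comparisons. Written in terms of conditional
variances, in the spirit of \cite{BCPSV}, it says that conditioning reduces
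variance.

\item \emph{The Ising case} (Lemma~\ref{lem:ising}). We give the edges three
labels and exchange the labels of two samples one edge at a time. The labels
are the coupling of Grimmett and Janson \cite{GrJ}, and the exchange along
cycles is the device of \cite{JS,CGHT,GJ,FGZ}. The simplification is to
exchange the whole label and not just the even subgraph. Then nothing has to be
lifted, and no decomposition of the variance or monotonicity is needed.

\item \emph{From spatial mixing to the gap} (Lemma~\ref{lem:recursion}). This
is the recursion of Martinelli and Olivieri \cite{MO}, which Harel and Spinka
\cite{HS} and Gheissari and Sinclair \cite{GS} adapted to the random-cluster
model. We prove it in full, in a form for which decay like $\exp(-c\sqrt r)$
at distance $r$ is enough.

\item \emph{The boundary} (Lemmas~\ref{lem:strip} and~\ref{lem:spatial}). This
is the main simplification. That a one-dimensional boundary cannot carry
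influence far is the idea of \cite{MOS,A04,O}. In place of those theorems we
apply the FKG inequality along a single column of vertices, and no
coarse-graining is needed. The estimate is weaker and less general than theirs,
but it suffices for step~3.
\end{enumerate}

Section~\ref{sec:general} is not used for Theorem~\ref{th:main}. It shows that
the viewpoint of step~1 also gives the three comparison theorems stated in the
introduction of \cite{U}, in a few lines each.

\section{Detailed introduction}

This section fixes the notation and states the results that we quote. Graphs
are finite and may have loops and parallel edges. We put $n=|V|$ and
$m=|E|\ge1$, and assume $0<p<1$.

\subsection{The models}

The \emph{random-cluster measure} on subsets $A\subset E$ is
\[
\mu(A)\;\propto\;p^{|A|}(1-p)^{m-|A|}\,q^{c(A)},
\]
where $c(A)$ counts the components of $(V,A)$. Edges in $A$ are \emph{open},
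the others \emph{closed}. Given $A\setminus e$, the edge $e$ is open with
probability
\[
r_e(A)=\begin{cases}
p&\text{if the endvertices of $e$ are connected in $A\setminus e$,}\\
\frac{p}{p+q(1-p)}&\text{otherwise.}
\end{cases}
\]
Thus $r_e$ is increasing in $A$, and $p/q\le r_e\le p$.

Edwards and Sokal \cite{ES} coupled $\sigma\sim\pi$ and $A\sim\mu$ by giving
the pair $(\sigma,A)$ the weight $p^{|A|}(1-p)^{m-|A|}\ind(A\subset
E(\sigma))$. The two halves of an SW step sample $A$ given $\sigma$ and then
$\sigma$ given $A$. The symbols $\Ex$ and $\Var$ refer to this coupling.

\subsection{The dynamics}

The \emph{single-edge dynamics} runs in continuous time. Each edge $e$ is
updated at the times of an independent Poisson process of rate one. An update
carries an independent uniform mark $u\in[0,1]$; it makes $e$ open if $u\le
r_e(A)$ and closed otherwise. Put $\nabla_eg(A)=g(A\cup e)-g(A\setminus e)$.
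The chain is reversible for $\mu$, with Dirichlet form and spectral gap
\begin{equation}\label{eq:gamma}
\mathcal E(g)=\sum_{e\in E}\Ex\Var(g\mid A\setminus e)
=\sum_{e\in E}\Ex\bigl[r_e(1-r_e)(\nabla_eg)^2\bigr],
\qquad
\gamma=\gamma(G,p)=\min_g\frac{\mathcal E(g)}{\Var g}.
\end{equation}
Here and below, minima and maxima of such ratios are over non-constant
functions.

\subsection{Known results}

The first two items are standard; see \cite[Chapters~2--4 and
Section~6.1]{G}.

\paragraph{Monotonicity.}
For $B\subset E$ and $\xi\subset E\setminus B$ let
$\mu_B^\xi=\mu(\,\cdot\mid A\setminus B=\xi)$. On $B$ this is the
random-cluster measure in which vertices connected by $\xi$ are identified.
Identifying more vertices increases a random-cluster measure stochastically.
Under every such measure, decreasing events are positively correlated (the FKG
inequality). We write $\mu_B^0$ for $\xi=\varnothing$ and $\mu_B^1$ for
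$\xi=E\setminus B$. Averaging over $\xi$ gives
\begin{equation}\label{eq:order}
\mu_F^0\;\preceq\;\mu_B^0\;\preceq\;\mu\;\preceq\;\mu_B^1
\qquad\text{for }F\subset B,
\end{equation}
which means that samples of these measures can be coupled so that each is
contained in the next.

\paragraph{Duality.}
Let $G$ be a connected plane graph with dual $G^\dag$, and let
$p^*=q(1-p)/(p+q(1-p))$. Declare a dual edge open exactly when the edge it
crosses is closed. This carries $\mu$ to the random-cluster measure on
$G^\dag$ with parameters $p^*$ and $q$. The map acts edge by edge, so the first
formula in \eqref{eq:gamma} gives
\begin{equation}\label{eq:dual}
\gamma(G,p)=\gamma(G^\dag,p^*).
\end{equation}
With $p_c=\sqrt q/(1+\sqrt q)=1-e^{-\beta_c(q)}$, we have $p>p_c$ if and only
if $p^*<p_c$.

\paragraph{Exponential decay.}
The next theorem is the only deep result that we use, and the only place where
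the value of $\beta_c$ enters. The critical point and the exponential decay are
due to Beffara and Duminil-Copin \cite{BD}, whose work is also an input of
\cite{U} and \cite{BS}. We use the finite-volume form of Duminil-Copin, Raoufi
and Tassion \cite[Theorems~1.2 and~1.3]{DRT}.

\begin{theorem}\label{th:decay}
For $q\ge1$ and $p<p_c$ there is $\rho\in(0,1)$ such that the following holds
for all integers $d\ge1$. In the random-cluster model on the ball
$\{y\in\Z^2:|y|_1\le d\}$, with all vertices of norm $d$ identified, the origin
is connected to these vertices with probability at most $\rho^d$.
\end{theorem}

\section{Comparison with single-edge dynamics}

The following lemma reduces the problem to a lower bound on $\gamma$.

\begin{lemma}\label{lem:comparison}
On every graph, $\lambda(\Psw)\ge(1-p)\,\gamma/m$.
\end{lemma}

\begin{proof}
The operator $Mg=\Ex[g(A)\mid\sigma]$ has adjoint
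$M^*f=\Ex[f(\sigma)\mid A]$, and $\Psw=MM^*$. Both operators preserve means.
Restricting them to functions of mean zero, we get
\begin{equation}\label{eq:sw}
\lambda(\Psw)=1-\|M\|^2
=1-\max_g\frac{\Var\Ex[g\mid\sigma]}{\Var g}
=\min_g\frac{\Ex\Var(g\mid\sigma)}{\Var g}.
\end{equation}
Given $\sigma$ and $A\setminus e$, the edge $e$ is open with probability $p$
or $0$. Since conditioning reduces the expected variance and $\nabla_eg$
depends only on $A\setminus e$,
\begin{equation}\label{eq:one-edge}
\begin{split}
\Ex\Var(g\mid\sigma)\;\ge\;\Ex\Var(g\mid\sigma,A\setminus e)
&=(1-p)\,\Ex\bigl[\ind(e\in A)(\nabla_eg)^2\bigr]\\
&=(1-p)\,\Ex\bigl[r_e(\nabla_eg)^2\bigr].
\end{split}
\end{equation}
The average of the right side over $e$ is at least $(1-p)\mathcal E(g)/m$.
\end{proof}

\section{Two bounds for the single-edge dynamics}

Both lemmas of this section concern arbitrary graphs. The first will settle the
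critical Ising model. The second reduces the remaining cases to a property of
$\mu$.

\subsection{The Ising case}

\begin{lemma}\label{lem:ising}
If $q=2$, then $\gamma\ge p(1-p)/(mn^2)$.
\end{lemma}

\begin{proof}
For a labeling $x\in\{0,1,2\}^E$ put $A_x=\{e:x_e\neq0\}$ and
$O_x=\{e:x_e=1\}$. Let $\partial O$ be the set of vertices of odd degree in
$(V,O)$. Give $x$ the product weight
$\omega(x)\propto(p/2)^{|A_x|}(1-p)^{m-|A_x|}$.

On the subsets of a fixed $A$, the map $\partial$ is linear modulo $2$. Its
kernel is the cycle space, of size $2^{|A|-n+c(A)}$, and no fiber is larger. So
$\omega$ can be normalized such that for all $A\subset E$ and $S\subset V$,
\begin{equation}\label{eq:fiber}
\omega\{x:A_x=A,\ \partial O_x=S\}\;\le\;\mu(A),
\qquad\text{with equality if }S=\varnothing.
\end{equation}

For each $U\subset E$ with $\partial U=\varnothing$, fix an ordering
$e_1,\dots,e_m$ of $E$ that starts by running through Euler tours of the
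components of $U$, one after another. Then
$S_i=\partial(U\cap\{e_1,\dots,e_i\})$ has zero or two elements.

Let $x,y$ be labelings with $\partial O_x=\partial O_y=\varnothing$, and use
the ordering of the symmetric difference $U=O_x\triangle O_y$. Let $x^i,y^i$
arise from $x,y$ by exchanging their labels on $e_1,\dots,e_i$. Then $x^0=x$,
$x^m=y$, and
\[
\omega(x^i)\omega(y^i)=\omega(x)\omega(y),\qquad
\partial O_{x^i}=\partial O_{y^i}=S_i,\qquad
O_{x^i}\triangle O_{y^i}=U.
\]
The map $(x,y,i)\mapsto(x^i,y^i,e_i)$ is injective: its value determines $U$,
hence the ordering and $i$, and we can then undo the exchange. By the equality
in \eqref{eq:fiber}, the Cauchy--Schwarz inequality and this injectivity,
\begin{align*}
2\Var g&=\sum_{x,y}\omega(x)\omega(y)\bigl(g(A_x)-g(A_y)\bigr)^2
\le m\sum_{x,y}\sum_{i=1}^m
 \omega(x^i)\omega(y^i)\bigl(\nabla_{e_i}g(A_{x^i})\bigr)^2\\
&\le m\sum_{e\in E}\ \sum_{|S|\in\{0,2\}}
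 \Bigl(\sum_{z:\,\partial O_z=S}\omega(z)\bigl(\nabla_eg(A_z)\bigr)^2\Bigr)
 \Bigl(\sum_{z:\,\partial O_z=S}\omega(z)\Bigr).
\end{align*}
By \eqref{eq:fiber} the two brackets are at most $\Ex[(\nabla_eg)^2]$ and $1$.
There are at most $n^2$ sets $S$, and $r_e(1-r_e)\ge p(1-p)/2$. Hence
$p(1-p)\Var g\le mn^2\,\mathcal E(g)$.
\end{proof}

\subsection{From spatial mixing to the spectral gap}

\begin{lemma}\label{lem:recursion}
Let $C\ge1$. Suppose that for every edge $e$ and every integer $k\ge1$ there is
a set of edges $B\ni e$ with
\begin{equation}\label{eq:spatial}
|B|\le Ck^4\qquad\text{and}\qquad
\mu_B^1(e\in A)-\mu_B^0(e\in A)\le8^{-k}.
\end{equation}
Then $\gamma$ is at least a positive constant that depends only on $C$ and $p$.
\end{lemma}

\begin{proof}
Run all copies of the dynamics with the same update times and marks. This
preserves inclusion, so every copy lies between the copies $X_t^-$ and $X_t^+$
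started from $\varnothing$ and $E$. Put
\[
\delta(t)=\max_{e\in E}\Prob(e\in X_t^+\setminus X_t^-).
\]
Take an eigenfunction $g$ for the gap, and start two copies at a maximizer and
a minimizer of $g$. At time $t$ the expected difference of their $g$-values is
$e^{-\gamma t}(\max g-\min g)$. They coincide if $X_t^+=X_t^-$, so
\begin{equation}\label{eq:gap-delta}
e^{-\gamma t}\le\Prob(X_t^+\ne X_t^-)\le m\,\delta(t).
\end{equation}

Fix $e$, $k$ and $B$ as in \eqref{eq:spatial}. Using \eqref{eq:order}, choose
initial states $Y^0\subset Y\subset Y^1$ with laws $\mu_B^0,\mu,\mu_B^1$,
independently of the updates. Let $Y$ follow all updates, and let $Y^0,Y^1$
follow only those in $B$. All three processes are stationary. Outside $B$ every
edge is closed in $Y^0$ and open in $Y^1$. Therefore a copy of the dynamics
that lies between $Y^0$ and $Y^1$ at some time, as $Y$ does, stays between
them.

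Let $\tau$ be the first time at which $X^+$ and $X^-$ agree on $B$. At that
time both agree with $Y$ on $B$, so from then on both lie between $Y^0$ and
$Y^1$. Thus
\[
\Prob(\tau\le t,\ e\in X_{2t}^+\setminus X_{2t}^-)
\le\Prob(e\in Y_{2t}^1\setminus Y_{2t}^0)\le8^{-k}.
\]
Comparison with copies restarted from $\varnothing$ and $E$ at time $t$ gives
\[
\Prob(\tau>t,\ e\in X_{2t}^+\setminus X_{2t}^-)\le\Prob(\tau>t)\,\delta(t).
\]
We bound $\Prob(\tau>t)$ in two ways. By a union bound it is at most
$|B|\delta(t)$. Moreover, in each unit time interval, each edge independently
has probability at least $\theta=(1-p)/2$ of being updated with a last mark
above $p$, which closes it in all copies. So
$\Prob(\tau>t)\le(1-\theta^{|B|})^{\lfloor t\rfloor}$. Altogether,
\begin{equation}\label{eq:recursion}
\delta(2t)\;\le\;8^{-k}
+\min\Bigl\{Ck^4\delta(t)^2,\ \bigl(1-\theta^{Ck^4}\bigr)^{\lfloor t\rfloor}\Bigr\}.
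\end{equation}

Put $a_k=2^{-k}/(32Ck^4)$, so that $Ck^4a_k^2=a_{2k}/2$. Choose $k_0=k_0(C)$
with $8^{-k}\le a_{2k}/2$ for all $k\ge k_0$. As $8^{-k_0}<a_{k_0}$, the second
bound in \eqref{eq:recursion} provides $T=T(C,p)>0$ with $\delta(k_0T)\le
a_{k_0}$. By the first bound, $\delta(kT)\le a_k$ implies $\delta(2kT)\le
a_{2k}$ for $k\ge k_0$. Hence $\delta(kT)\le2^{-k}$ for all $k=2^jk_0$. Letting
$j\to\infty$ in \eqref{eq:gap-delta}, we obtain $\gamma\ge(\log2)/T$.
\end{proof}

\section{Rapid mixing in two dimensions}

We now verify \eqref{eq:spatial} for the square lattice and its dual below the
critical point, and deduce the theorem.

\subsection{Crossings and spatial mixing}

In this subsection $p<p_c$, and $G$ is $\Z_L^2$ or its dual, with $L\ge2$. The
dual consists of $\Z_{L-1}^2$ and one more vertex $v^*$; each vertex of
$\Z_{L-1}^2$ has one edge to $v^*$ for each of its missing neighbors in $\Z^2$.
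In both cases $\Lambda$ denotes the square of vertices other than $v^*$.
\emph{Lattice} edges and paths are those that avoid $v^*$. For $G=\Z_L^2$, all
mentions of $v^*$ are to be ignored.

A \emph{$w$-strip}, for an integer $w\ge1$, is a translate $R\subset\Lambda$ of
$\{-w,\dots,w\}\times\{0,\dots,h\}$ with $0\le h\le4w^2$. Let $E_R$ be the set
of edges with both endvertices in $R$, except the vertical edges on its left
and right sides. The strip is \emph{crossed} if an open path in $E_R$ joins
these two sides.

\begin{lemma}\label{lem:strip}
There is $\eps=\eps(p,q)>0$ such that for all $w$, all $w$-strips $R$ and all
$\xi\subset E\setminus E_R$,
\[
\mu_{E_R}^\xi(R\text{ is crossed})\le1-\eps.
\]
\end{lemma}

\begin{proof}
We block each vertex $(0,j)$ of the middle column by a decreasing event $D_j$.
For $j\in\{0,h\}$ let $D_j$ be the event that the edge $\{(0,j),(1,j)\}$ is
closed. It has probability at least $1-p$.

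For $0<j<h$ consider the $\ell_1$-ball of radius $d_j=\min\{j,h-j,w\}$ around
$(0,j)$. Let $D_j$ be the event that no open path in this ball joins its center
to its boundary. The edges of the ball belong to $E_R$, and other edges of $G$
meet the ball only in its boundary. By monotonicity and Theorem~\ref{th:decay},
$D_j$ has probability at least
\[
1-\rho^{d_j}\;\ge\;(1-\rho^j)(1-\rho^{h-j})(1-\rho^w).
\]

A crossing must use some edge $\{(0,j),(1,j)\}$, and then $D_j$ fails. By the
FKG inequality, all the $D_j$ hold together with probability at least
\[
\eps:=(1-p)^2\;\prod_{d\ge1}(1-\rho^d)^2\;
\inf_{w\ge1}(1-\rho^w)^{4w^2}.
\]
This is positive because $\sum_d\rho^d<\infty$ and $w^2\rho^w\to0$.
\end{proof}

A long path has to cross many strips. The usual conditioning on a cluster, as
in \cite[Lemma~4.1]{BS}, turns this into spatial mixing.

\begin{lemma}\label{lem:spatial}
The graph $G$ satisfies the hypothesis of Lemma~\ref{lem:recursion} with a
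constant $C=C(p,q)$.
\end{lemma}

\begin{proof}
Let $x\in\Lambda$ be an endvertex of $e$ and let $w\ge1$. Put
$Q=\{y\in\Lambda:|y-x|_\infty\le2w^2\}$, and let $B$ be the set of edges with
an endvertex in $Q$. Then $|B|\le4(4w^2+1)^2\le100w^4$. Sample $A$ from
$\mu_B^1$, and let $W$ be the set of vertices of $Q$ that are not joined to
$\Lambda\setminus Q$ by an open lattice path.

If $x\notin W$, an open lattice path inside $Q$ moves from $x$ a distance
$2w^2$ in one of the four coordinate directions, say to the right. The part of
$Q$ with first coordinate in $[x_1,x_1+2w^2]$ is a union of $w$ consecutive
$w$-strips, and the path crosses each of them. Their edge sets are disjoint and
lie in $B$. Applying Lemma~\ref{lem:strip} to one strip after another, and
treating the other directions symmetrically, we get
\[
\mu_B^1(x\notin W)\le4(1-\eps)^w.
\]

Now fix a possible value $W_0\ni x$ of $W$, and let $F\subset B$ be the set of
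edges with both endvertices in $W_0\cup\{v^*\}$. The event $W=W_0$ says that
all lattice edges leaving $W_0$ are closed, and that each vertex of $Q\setminus
W_0$ is joined to $\Lambda\setminus Q$ by an open lattice path outside $W_0$.
It is therefore determined by $A\setminus F$. On this event no open edge
outside $F$ touches $W_0$, so $A\setminus F$ connects no two vertices of
$W_0\cup\{v^*\}$. Hence the conditional law of $A\cap F$ is $\mu_F^0$. Since
$e$ is in $F$ or else closed, \eqref{eq:order} gives
\[
\mu_B^1(e\in A\mid W=W_0)=\mu_F^0(e\in A)\le\mu_B^0(e\in A).
\]

Together, $\mu_B^1(e\in A)-\mu_B^0(e\in A)\le4(1-\eps)^w$. Choose an integer
$\ell$ with $4(1-\eps)^\ell\le1/8$. Then $w=\ell k$ yields \eqref{eq:spatial}
with $C=100\ell^4$.
\end{proof}

\subsection{Rapid mixing on the square lattice}

\begin{theorem}\label{th:main}
Let $q\in\N$, $\beta\ge0$ and $\beta_c(q)=\log(1+\sqrt q)$. There are
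constants $c_\beta=c_\beta(q)>0$ and $c'>0$ such that for all $L\ge2$ the SW
dynamics on $\Z_L^2$ satisfies, with $n=L^2$,
\begin{itemize}
\item $\lambda(\Psw)\ge c_\beta/n$ \quad if $\beta\ne\beta_c(q)$,
\item $\lambda(\Psw)\ge c'/n^4$ \quad if $q=2$ and $\beta=\beta_c(2)$.
\end{itemize}
\end{theorem}

\begin{proof}
For $\beta=0$ the gap is $1$. Otherwise Lemma~\ref{lem:comparison} and
$m\le2n$ give $\lambda(\Psw)\ge(1-p)\gamma/(2n)$. For $p<p_c$,
Lemmas~\ref{lem:recursion} and~\ref{lem:spatial} bound $\gamma$ below uniformly
in $L$. For $p>p_c$ they do the same on the dual graph at $p^*<p_c$, and
\eqref{eq:dual} transfers the bound to $\Z_L^2$. For $q=2$ and $p=p_c$,
Lemma~\ref{lem:ising} gives $\gamma\ge p(1-p)/(2n^3)$.
\end{proof}

\section{Comparison on general graphs}\label{sec:general}

We close with Ullrich's three comparison theorems. They involve two more
chains. The \emph{heat-bath dynamics} $\Phb$ resamples the color of a uniform
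vertex given all other colors. The \emph{single-bond dynamics} $\Psb$ picks a
uniform edge $e$. It makes $e$ open with probability $p$ if the endvertices are
connected in $A$ and with probability $p/q$ if they are not, and otherwise
makes it closed. Equivalently, it samples $\sigma$ given $A$ and then resamples
$e$ given $\sigma$.

\begin{theorem}
Let $q\in\N$ and $\beta>0$, and let $G$ have $m\ge1$ edges and maximum
degree~$\Delta$.
\begin{enumerate}
\item[\rm(i)] $\lambda(\Psw)\ge e^{-\beta\Delta}\lambda(\Phb)$.
\item[\rm(ii)] $\lambda(\Psb)\le\lambda(\Psw)\le m\,\lambda(\Psb)$.
\item[\rm(iii)] If $G$ is a connected plane graph and $\dag$ marks the chains
on $G^\dag$ at $p^*$, then $\lambda(\Psb)\le q\,\lambda(\Psb^\dag)$ and
$\lambda(\Psw)\le qm\,\lambda(\Psw^\dag)$.
\end{enumerate}
\end{theorem}

In \cite{U} these appear with $q^{-1}(qe^{2\beta})^{-2\Delta}$ in place of
$e^{-\beta\Delta}$ and with $8m\log m$ in place of $m$. The use of isolated
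vertices in the proof of (i) is an idea of Blanca, Caputo, Sinclair and Vigoda
\cite{BCSV}.

\begin{proof}
Write $\sigma_{-v}$ for the colors of the vertices other than $v$. The
quadratic forms of $\Phb$ and $\Psb$ are the averages of
$\Ex\bigl[\Ex[f\mid\sigma_{-v}]^2\bigr]$ over $v$ and of
$\Ex\bigl[\Ex[g\mid\sigma,A\setminus e]^2\bigr]$ over $e$. They are
non-negative, so
\[
\lambda(\Phb)=\min_f\frac{\sum_v\Ex\Var(f\mid\sigma_{-v})}{n\Var f},
\qquad
\lambda(\Psb)=\min_g\frac{\sum_e\Ex\Var(g\mid\sigma,A\setminus e)}{m\Var g}.
\]

(i) Since $\|M^*\|=\|M\|$, the computation \eqref{eq:sw} also gives
$\lambda(\Psw)=\min_f\Ex\Var(f\mid A)/\Var f$. Let $f_v(\sigma_{-v})$ be the
uniform average of $f$ over the color of $v$, and let $I_v$ be the event that
no edge at $v$ is open. On $I_v$ the color of $v$ is uniform given $A$ and
$\sigma_{-v}$. Also $\Prob(I_v\mid\sigma)\ge e^{-\beta\Delta}$. Hence
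\begin{align*}
\Ex\Var(f\mid A)&\ge\Ex\Var(f\mid A,\sigma_{-v})
\ge\Ex\bigl[\ind(I_v)(f-f_v)^2\bigr]\\
&\ge e^{-\beta\Delta}\,\Ex\bigl[(f-f_v)^2\bigr]
\ge e^{-\beta\Delta}\,\Ex\Var(f\mid\sigma_{-v}).
\end{align*}
Now average over $v$.

(ii) The first inequality follows from \eqref{eq:sw} and \eqref{eq:one-edge}.
Given $\sigma$ the edges are independent. The Efron--Stein inequality
\cite[Theorem~3.1]{BLM} therefore gives
$\Ex\Var(g\mid\sigma)\le\sum_e\Ex\Var(g\mid\sigma,A\setminus e)$, which proves
the second.

(iii) Compare \eqref{eq:one-edge} with \eqref{eq:gamma}. Since
$1-p\le1-r_e\le q(1-p)$, we have $\gamma/(qm)\le\lambda(\Psb)\le\gamma/m$. The
first claim follows from \eqref{eq:dual}, and the second then follows from
(ii).
\end{proof}

\begin{thebibliography}{99}

\bibitem{A98} K.~S. Alexander, On weak mixing in lattice models,
\emph{Probab. Theory Related Fields} 110 (1998), 441--471.

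\bibitem{A04} K.~S. Alexander, Mixing properties and exponential decay for
lattice systems in finite volumes, \emph{Ann. Probab.} 32 (2004), 441--487.

\bibitem{BD} V. Beffara and H. Duminil-Copin, The self-dual point of the
two-dimensional random-cluster model is critical for $q\ge1$,
\emph{Probab. Theory Related Fields} 153 (2012), 511--542.

\bibitem{BCPSV} A. Blanca, P. Caputo, D. Parisi, A. Sinclair and E. Vigoda,
Entropy decay in the Swendsen--Wang dynamics on $\Z^d$, arXiv:2007.06931.

\bibitem{BCSV} A. Blanca, P. Caputo, A. Sinclair and E. Vigoda, Spatial mixing
and nonlocal Markov chains, \emph{Random Structures Algorithms} 55 (2019),
584--614.

\bibitem{BS} A. Blanca and A. Sinclair, Random-cluster dynamics in $\Z^2$,
arXiv:1510.06762.

\bibitem{BLM} S. Boucheron, G. Lugosi and P. Massart, \emph{Concentration
Inequalities}, Oxford University Press, 2013.

\bibitem{CGHT} A. Collevecchio, T.~M. Garoni, T. Hyndman and D. Tokarev, The
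worm process for the Ising model is rapidly mixing, arXiv:1509.03201.

\bibitem{DRT} H. Duminil-Copin, A. Raoufi and V. Tassion, Sharp phase
transition for the random-cluster and Potts models via decision trees,
\emph{Ann. of Math.} 189 (2019), 75--99; arXiv:1705.03104.

\bibitem{ES} R.~G. Edwards and A.~D. Sokal, Generalization of the
Fortuin--Kasteleyn--Swendsen--Wang representation and Monte Carlo algorithm,
\emph{Phys. Rev. D} 38 (1988), 2009--2012.

\bibitem{FGZ} W. Feng, H. Guo and Y. Zhang, An $\widetilde O(n^2)$-time sampler
for zero-field ferromagnetic Ising models, arXiv:2609.26197.

\bibitem{GS} R. Gheissari and A. Sinclair, Spatial mixing and the
random-cluster dynamics on lattices, arXiv:2207.11195.

\bibitem{G} G. Grimmett, \emph{The Random-Cluster Model}, Springer, 2006.

\bibitem{GrJ} G. Grimmett and S. Janson, Random even graphs,
\emph{Electron. J. Combin.} 16 (2009), R46.

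\bibitem{GJ} H. Guo and M. Jerrum, Random cluster dynamics for the Ising model
is rapidly mixing, arXiv:1605.00139.

\bibitem{HS} M. Harel and Y. Spinka, Finitary codings for the random-cluster
model and other infinite-range monotone models, arXiv:1808.02333.

\bibitem{JS} M. Jerrum and A. Sinclair, Polynomial-time approximation
algorithms for the Ising model, \emph{SIAM J. Comput.} 22 (1993), 1087--1116.

\bibitem{LS} E. Lubetzky and A. Sly, Critical Ising on the square lattice mixes
in polynomial time, \emph{Comm. Math. Phys.} 313 (2012), 815--836.

\bibitem{MO} F. Martinelli and E. Olivieri, Approach to equilibrium of Glauber
dynamics in the one phase region.~I, \emph{Comm. Math. Phys.} 161 (1994),
447--486.

\bibitem{MOS} F. Martinelli, E. Olivieri and R.~H. Schonmann, For 2-D lattice
spin systems weak mixing implies strong mixing, \emph{Comm. Math. Phys.} 165
(1994), 33--47.

\bibitem{O} S. Ott, A new perspective on the equivalence between weak and
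strong spatial mixing in two dimensions, arXiv:2502.04117.

\bibitem{SW} R.~H. Swendsen and J.-S. Wang, Nonuniversal critical dynamics in
Monte Carlo simulations, \emph{Phys. Rev. Lett.} 58 (1987), 86--88.

\bibitem{U} M. Ullrich, Rapid mixing of Swendsen--Wang dynamics in two
dimensions, arXiv:1212.4908.

\end{thebibliography}

\end{document}
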